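# Universality of hyperparameter continuation in sparse Bayesian hierarchical models: How estimates can depend on the path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian hierarchical models with generalized gamma hyperpriors, non-convex estimates can be computed by following a minimizer out of the convex regime as the hyperparameters change. Si, Liu and Strang asked whether the result is independent of the path. We show that two locally injective paths through the non-convex regime give the same estimate, on every problem for which neither meets a singular Hessian, only if one is a reparameterization of the other. This follows from a universality theorem. With three scalar hyperparameters, a compact family of nondegenerate local minimizers can have any shape compatible with local uniqueness and with uniqueness in the convex regime. In particular, loops can permute minimizers in any prescribed way. Each such family is realized, with probability tending to one, by a large square Gaussian forward operator, provided the data may be chosen after the operator. If each unknown has its own scale hyperparameter, then on every problem every nondegenerate local minimizer is the end of a bifurcation-free path. We also find the sharp bound on the norm of the data below which the minimizer is unique for all operators.

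## 1. Background

Suppose that $x\in\mathbb R^n$ is to be recovered from data $b$, equal to $Ax$ plus standard Gaussian noise. The hierarchical model of [3, 4] makes each $x_j$ a centered Gaussian with unknown variance $\theta_j$, and gives $\theta_j$ a generalized gamma hyperprior. A maximum a posteriori (MAP) estimate minimizes the Gibbs energy

$$
\mathcal G(x,\theta)=\frac12\|b-Ax\|^2+\sum_{j=1}^n\left[\frac{x_j^2}{2\theta_j}-\eta\log\frac{\theta_j}{\vartheta_j}+\Big(\frac{\theta_j}{\vartheta_j}\Big)^r\right]. \tag{1.1}
$$

Throughout, the shape hyperparameters $r,\eta$ and the scales $\vartheta_j$ are positive. For $r\ge1$ the energy is convex and has one minimizer. For $r<1$ the prior behaves like a smoothed $\ell_p$ penalty with $p=2r/(1+r)<1$. Estimates are then sparser, but there may be many local minimizers.

A common remedy is to let a convex problem choose among them. The hybrid solver of [2] starts the non-convex iteration at a convex solution. Si, Liu and Strang [15] instead move the hyperparameters along a curve $\psi(t)$ that begins in the convex regime. They track $z=(x,\theta)$ with a predictor-corrector method for the ODE

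$$
\nabla_z^2\mathcal G\;\dot z=-\,\partial_\psi\nabla_z\mathcal G\;\dot\psi . \tag{1.2}
$$

The same principle underlies graduated non-convexity [1] and SparseNet [11]. It has since been extended from point estimates to posterior samples [9].

## 2. Introduction

Continuation replaces the choice of an initial guess by the choice of a path. It defines an estimator of the target hyperparameters alone only if the path does not matter. In [15], three different paths give nearly the same reconstruction. The authors note that the time parameterization is irrelevant, and ask whether paths with the same ends always reach the same solution.

A single counterexample would leave room for a useful guarantee. Consistency might still hold for monotone paths, for nearby paths, or for paths along which the Hessian stays invertible. We show that no such restriction on the paths is enough.

1. **Universality (Theorem 3.3).** Take one common scale, so that there are three hyperparameters. Nondegenerate minimizers are locally unique, and they are globally unique in the convex regime. Every compact family obeying these two rules occurs for some $(A,b)$. Away from $r=1$, finitely many entries of the minimizers can also be prescribed approximately. A large square Gaussian $A$ works with high probability, for suitable data depending on $A$.
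2. **Rigidity (Theorem 3.4).** Take two locally injective paths through the non-convex regime that share an endpoint and are not reparameterizations of each other. On some problem both avoid singular Hessians, the first ends at the global MAP estimate, and the second ends at a minimizer with arbitrarily smaller posterior density.
3. **Componentwise scales (Theorems 3.5 and 3.6).** If the $\vartheta_j$ vary separately, then on every problem continuation can reach every nondegenerate local minimizer. There is only one, whatever $A$ is, when $(1-r)\|b\|^2<16r\eta$. The constant 16 is sharp.

Path dependence around a cusp is classical [14]. Conversely, a covering space argument gives path independence when regularity is assumed throughout a simply connected parameter set [8]. For sparse regression, statistical guarantees for local minimizers and for path-following hold under restricted convexity conditions [10, 18]. Continuation in $p$ has been analyzed for message passing with Gaussian designs [21]. On the negative side, $\ell_p$ regularization paths can be discontinuous [20], and global minimization is NP-hard [6]. These results do not describe which families of local minimizers can occur, or which pairs of paths must agree. We know of no earlier answer to either question.

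Our theorem is in the spirit of the universality theorems of Mnëv [12] and of De las Cuevas and Cubitt [7], where a simple class of models reproduces arbitrary behavior with the help of auxiliary variables. We use the ridgelet representation of Murata and Candès [5, 13, 16], which writes a function as a signed superposition of ridge functions. Three further steps are needed. The signs must be removed, since penalties enter (1.1) with weight one. The superposition must respond arbitrarily to the hyperparameters, although $A$ and $b$ are fixed. Finally, the construction must be placed inside a given operator by changing only the data.

Section 3 states the results. Section 4 shows that the Gibbs energy can simulate a prescribed family of landscapes. Section 5 gives examples, and Section 6 discusses limitations. The remaining proofs are in the appendices.

## 3. Theory

### 3.1. The Stable Set

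Except in Section 3.4 and Appendix D, all scales equal one number $\vartheta$, and $\psi=(r,\eta,\vartheta)\in(0,\infty)^3$.

The bracket in (1.1), with $x_j=t$, is coercive in $\log\theta_j$ and has positive second derivative in that variable. Its minimum $P_\psi(t)$ and its minimizer $\theta$ are therefore smooth in $(t,\psi)$. Put $q=t^2/(2\theta)$. Stationarity and implicit differentiation give

$$
r\Big(\frac\theta\vartheta\Big)^r=\eta+q,\qquad P_\psi'(t)=\frac t\theta,\qquad
P_\psi''(t)=\frac1\theta\left(1-\frac{2q}{r\eta+(1+r)q}\right). \tag{3.1}
$$

We work with the coercive reduced energy

$$
E(x;\psi)=\tfrac12\|b-Ax\|^2+\sum_jP_\psi(x_j).
$$

Its critical points correspond to those of $\mathcal G$. Its Hessian there is the Schur complement of the positive definite variance block of $\nabla^2\mathcal G$. So the two Hessians are singular together, and positive definite together.

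Call a critical point *stable* if its Hessian is positive definite. The *stable set* is

$$
\mathcal S(A,b)=\{(x,\psi): x\text{ is a stable critical point of }E(\cdot\,;\psi)\}.
$$

By the implicit function theorem, $(x,\psi)\mapsto\psi$ is a local homeomorphism on $\mathcal S$. For $r\ge1$ we have $P_\psi''>0$, so there is exactly one critical point, and it is stable. At any critical point, $x\cdot\nabla E=0$ gives $\sum_jq_j\le\|b\|^2/8$. Hence critical points are bounded over compact sets of hyperparameters.

Whatever a curve does before its last visit to $\{r\ge1\}$ has no effect on the final estimate. A *path* will therefore mean a continuous curve $\gamma$ on $[0,1]$ with $r=1$ at time $0$ and $r<1$ afterwards. It is *regular* for $(A,b)$ if it lifts continuously to $\mathcal S(A,b)$. The lift is then unique, and we write $x[\gamma]$ for its final estimate. For a smooth path, regularity means that the solution of (1.2) reaches the end without meeting a singular Hessian.

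*Remark.* In the factorization $H_P=R^\top SR$ printed in [15, Section 3.2], the lower block of $S$ should be $r^2\vartheta^{-r}D_\theta^r-\frac12D_\theta^{-1}D_x^2$, where $D_v=\operatorname{diag}(v)$. With the printed plus sign the Hessian would always be positive definite. We use neither that factorization nor the invertibility theorem derived from it.

From now on, $K$ is a compact subset of $\{\psi:r\le1\}$.

**Lemma 3.1.** *There is a constant $L$ such that the following hold for $\psi\in K$.*

- **(P1)** *$P_\psi$ is even, $|P'_\psi|\le L$, $|P''_\psi|\le L$, and $P''_\psi\ge-L(1-r)$.*
- **(P2)** *As $|t|\to\infty$, $tP''_\psi(t)\to0$ uniformly on $K$. Also $P'_\psi(t)\to0$ uniformly on $K\cap\{r\le1-\delta\}$, for each $\delta>0$.*
- **(P3)** *$P_\psi$ is not a polynomial, and the function $P'_\psi$ determines $\psi$.*

*Proof.* By (3.1), $\theta$ is comparable to $(1+q)^{1/r}$, uniformly on $K$. Since $t^2=2q\theta$, we have $q\to\infty$ uniformly as $|t|\to\infty$. Moreover,

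$$|P'_\psi|^2=2q/\theta\le C(1+q)^{-(1-r)}.$$

The last factor in (3.1) equals $\frac{r\eta-(1-r)q}{r\eta+(1+r)q}$. It lies in $[-(1-r),1]$, and its modulus is at most $C/(1+q)+(1-r)$. Thus

$$
|tP''_\psi|\le \frac{C'}{1+q}+C'(1-r)(1+q)^{-(1-r)/2}\le\frac{C''}{\log(2+q)}.
$$

This proves (P1) and (P2). An even nonconstant function with bounded derivative is not a polynomial. Finally, $P'_\psi$ determines $\theta=t/P'_\psi$ and $q=tP'_\psi/2$. It therefore determines the function $q=r\vartheta^{-r}\theta^r-\eta$ on a half-line, and hence $\psi$. ∎

### 3.2. Universality

A *branch diagram* over $K$ is a compact metric space $M$ with a continuous map $\pi:M\to K$ that is locally injective, and is injective on $\pi^{-1}\{r=1\}$. We write $r(m)$ for the first coordinate of $\pi(m)$. Every compact subset of $\mathcal S(A,b)$ lying over $K$ is a branch diagram. Our main theorem is the converse.

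A point of a branch diagram is *interior* if $\pi$ maps an open neighborhood of it homeomorphically onto a relatively open subset of $K$. The remaining points form a compact set, the *boundary*.

We say that a statement holds for *sufficiently rich $A$* if there is a nonempty open set $\mathcal O$ of positive definite matrices, of some size $\nu$, with the following property: the statement holds whenever $A$ is injective and $(A^\top A)^{-1}$ has a principal submatrix in $\mathcal O$. Such a statement holds on a nonempty open set of invertible $\nu\times\nu$ matrices. It also holds for most large square Gaussian matrices.

**Proposition 3.2.** *Fix $\sigma>0$, and let $A$ be $n\times n$ with independent $\mathcal N(0,\sigma^2)$ entries. A statement that holds for sufficiently rich $A$ holds with probability tending to one as $n\to\infty$.*

See Appendix A for the proof.

**Theorem 3.3 (Universality).** *Let $(M,\pi)$ be a branch diagram over $K$. Fix a continuous $f:M\to\mathbb R^k$, a point $m_*\in M$ with $r(m_*)<1$, and $\epsilon>0$. For sufficiently rich $A$, there are data $b$ and a continuous map $X:M\to\mathbb R^n$ such that:*

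- **(a)** *$m\mapsto(X(m),\pi(m))$ embeds $M$ in $\mathcal S(A,b)$;*
- **(b)** *a fixed subvector of $X(m)$ is within $\epsilon$ of $f(m)$ whenever $r(m)\le1-\epsilon$;*
- **(c)** *$X(m_*)$ is the global minimizer at $\pi(m_*)$, and every other critical point there has energy larger by at least $1/\epsilon$.*

*Suppose also that $M$ lies in a given larger branch diagram $M^+$ over $K$, whose boundary misses $M$ and $\{r=1\}$. Then we may require in addition:*

- **(d)** *every curve in $K$ that lifts to $\mathcal S(A,b)$ starting from $(X(m),\pi(m))$ lifts to $M^+$ starting from $m$.*

Parts (a) and (d) bound continuation from both sides. Every motion allowed by $M$ is possible, and within $K$ no motion forbidden by $M^+$ is possible.

The proof first builds a family of low-dimensional landscapes with one well for each point of $M$. The construction of Section 4 then turns that family into an inverse problem. The details are in Appendix B.

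### 3.3. Dependence on the Path

Locally injective paths include all $C^1$ paths with nonvanishing velocity, and all polygonal paths that neither pause nor double back.

**Theorem 3.4 (Rigidity).** *Let $\gamma_1,\gamma_2$ be locally injective paths with the same endpoint. The following are equivalent.*

- **(i)** *$\gamma_1=\gamma_2\circ\varphi$ for an increasing homeomorphism $\varphi$ of $[0,1]$.*
- **(ii)** *$x[\gamma_1]=x[\gamma_2]$ for every $(A,b)$ for which both paths are regular.*

*If (i) fails, fix $f_1,f_2\in\mathbb R^k$ and $\epsilon>0$. For sufficiently rich $A$ there are data for which both paths are regular, $x[\gamma_1]$ is the unique global minimizer, and*

$$E(x[\gamma_2])\ge E(x[\gamma_1])+1/\epsilon .$$

*Moreover, a fixed subvector of $x[\gamma_i]$ is within $\epsilon$ of $f_i$, for $i=1,2$.*

The proof, in Appendix C, glues the two paths into a branch diagram. By the implicit function theorem, regularity survives small changes of $A$, $b$ and the path, and the endpoint moves continuously. The disagreement therefore occurs on an open set of problems.

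### 3.4. Componentwise Scales

The model (1.1) allows a separate scale for each unknown. With that freedom, no special problem has to be constructed.

**Theorem 3.5 (Every stable minimizer is reachable).** *Let $A,b$ be arbitrary, and let $x_*$ be a stable critical point at $(r_*,\eta_*,\vartheta_*)$, where $\vartheta_*\in(0,\infty)^n$. Let $r(t)\ge r_*$ and $\eta(t)\ge\eta_*$ be continuous on $[0,1]$, with equality at $t=1$ and with $r(0)>1$. From any initial scale vector there is a continuous curve $\vartheta(t)$, ending at $\vartheta_*$, along which continuation stays stable and ends at $x_*$.*

*Proof.* Let $\theta_j$ and $q_j$ be the values belonging to $x_*$, and set

$$
\vartheta_j(t)=\theta_j\left(\frac{r(t)}{\eta(t)+q_j}\right)^{1/r(t)}.
$$

By (3.1), $\vartheta(1)=\vartheta_*$, and $\theta_j$ is the optimal variance for $x_{*j}$ at all times. So $P'(x_{*j})=x_{*j}/\theta_j$ is constant, and $x_*$ is always critical. For fixed $\theta$ and $q$, the expression for $P''$ in (3.1) is nondecreasing in $r$ and $\eta$. Hence the Hessian at time $t$ dominates the Hessian at time $1$, and $x_*$ is always stable.

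Now alter $\vartheta(t)$ on an initial interval where $r>1$, so that it starts at the required vector. The critical point there is unique and stable, so the endpoint is unchanged. ∎

With componentwise scales, continuation to a target is thus path independent exactly when the target has at most one stable critical point. The next theorem gives the sharp guarantee of this in terms of $\|b\|$.

**Theorem 3.6 (Uniqueness).** *Let $0<r<1$. If*

$$(1-r)\|b\|^2<16\,r\eta,$$

*then for every $A$ and every scale vector, $E$ has exactly one critical point, and it is stable. For each $c>16$ there is a $2\times2$ problem with $(1-r)\|b\|^2<c\,r\eta$ and at least two stable critical points.*

See Appendix D for the proof.

## 4. Methods

### 4.1. Simulating a Family of Landscapes

Fix $\delta>0$, $\rho\ge1$ and $0<\tau<1$. A *target* is a family on $\mathbb R^d\times K$ of the form

$$
V(y;\psi)=\tfrac12\|y\|^2+U(y;\psi),\qquad U(y;\psi)=\sum_\alpha\chi_\alpha(\psi)U_\alpha(y).
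$$

Here the sum is finite, each $\chi_\alpha$ is continuous, and each $U_\alpha$ is smooth with compact support in $\{\|y\|<\rho\}$. We require $U=0$ when $r\ge1-\delta$.

A family $F(y;\psi)$ *matches* $V$ if:

- **(M1)** for $r\ge1-\delta$, every critical point of $F$ is stable;
- **(M2)** for $r\le1-\delta$, every critical point of $F$ has $\|y\|<\rho$, and on $\{\|y\|\le\rho\}$ we have $\|\nabla F-\nabla V\|<\tau$ and $\|\nabla^2F-\nabla^2V\|<\tau$.

**Theorem 4.1 (Simulation).** *Fix a target $V$ and $N_0>0$. For sufficiently rich $A$ there are data $b$, a number $N\ge N_0$, and a subvector $y$ of $x$, such that the following hold for $\psi\in K$.*

- **(S1)** *For $r\ge1-\delta$, $E$ has exactly one critical point, and it is stable.*
- **(S2)** *For $r\le1-\delta$, the map $x\mapsto y$ is a bijection from the critical points of $E$ onto those of a family $F$ satisfying (M2). Stable points correspond to stable points, and at critical points $E(x;\psi)-NF(y;\psi)$ depends only on $\psi$.*

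The proof occupies the rest of this section. All families have jointly continuous gradients and Hessians. We write $F_i\to F$ if these derivatives converge uniformly for bounded arguments and all hyperparameters under consideration. Three elementary facts are used repeatedly.

**Lemma 4.2.**

1. *If $F$ matches $V$, $F_i\to F$, and the critical points of the $F_i$ are uniformly bounded, then $F_i$ matches $V$ for large $i$.*
2. *Suppose $\nabla_w^2G(y,w;\psi)\succeq\kappa I$ with $\kappa>0$, and define the profile $\overline G(y;\psi)=\min_wG$. Critical points of $G$ and $\overline G$ correspond bijectively, with the same stability. If $G_i\to G$ with a common $\kappa$, then $\overline{G_i}\to\overline G$.*
3. *A smooth coercive function on $\mathbb R^n$ whose critical points are all stable has exactly one critical point.*

*Proof.* (1) The derivative bounds are strict inequalities on a compact set. Critical points violating either of the other conditions would accumulate at a critical point of $F$ violating it.

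(2) At the minimizer $w(y)$, the gradient of $\overline G$ is $\nabla_yG$, and its Hessian is the Schur complement of $\nabla^2_wG$. Convergence follows from $\|w_i(y)-w(y)\|\le\|\nabla_wG_i(y,w(y))\|/\kappa$.

(3) Each trajectory of the gradient flow converges to a critical point. The basins of attraction are open and disjoint, and $\mathbb R^n$ is connected. ∎

### 4.2. Signed Superpositions

We first recall the ridgelet identity [5, 13, 16] in the form we need. Let $g\in C_c^\infty(\mathbb R\setminus\{0\})$ be real and even, and put

$$
\check g(t)=\int g(\xi)e^{-i\xi t}\,d\xi,\qquad h_g(\psi)=\int\check g(t)P_\psi(t)\,dt .
$$

For real $W\in C_c^\infty(\mathbb R^D)$, write $W(u)=\int\widehat W(\omega)e^{i\omega\cdot u}d\omega$, and define

$$
\mu_{g,W}(a,c)=\int g(\xi)|\xi|^D\,\widehat W(\xi a)\,e^{-i\xi c}\,d\xi .
$$

This function is real. It decreases rapidly in $(a,c)$, by integration by parts and because the support of $g$ avoids zero. Fourier inversion gives $\int\mu_{g,W}(a,t-a\cdot u)\,da=\check g(t)W(u)$. Multiplying by $P_\psi(t)$ and integrating in $t$ yields

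$$
\iint P_\psi(a\cdot u+c)\,\mu_{g,W}(a,c)\,da\,dc=h_g(\psi)\,W(u). \tag{4.1}
$$

For each $\psi$, some $h_g(\psi)$ is nonzero. Otherwise the Fourier transform of the even function $P_\psi$ would be supported at the origin, and $P_\psi$ would be a polynomial. By compactness, finitely many $h_l=h_{g_l}$ have no common zero in $K$. Thus

$$
U=\sum_lh_l(\psi)\sum_\alpha\chi_{l\alpha}(\psi)U_\alpha(y),\qquad \chi_{l\alpha}=\frac{h_l\chi_\alpha}{\sum_{l'}h_{l'}^2}.
$$

By (P3), the functions $\psi\mapsto P'_\psi(t)$, $t\in\mathbb R$, separate the points of $K$. By the Stone–Weierstrass theorem, all the $\chi_{l\alpha}$ can be approximated uniformly by polynomials in

$$
S(\psi)=\big(P'_\psi(t_1),\dots,P'_\psi(t_{k'})\big),
$$

for suitable $t_1,\dots,t_{k'}$. Cut these polynomials off smoothly outside a neighborhood of $S(K)$. We obtain $W_l\in C_c^\infty(\mathbb R^{d+k'})$ such that the first two $y$-derivatives of $\sum_lh_l(\psi)W_l(y,S(\psi))$ are everywhere within $\tau/4$ of those of $U$.

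For a signed measure $\mu$ on $\mathbb R^d\times\mathbb R^{k'}\times\mathbb R$, write

$$
U_\mu(y;\psi)=\int P_\psi\big(a\cdot y+a'\cdot S(\psi)+c\big)\,d\mu(a,a',c).
$$

Let $\mu_0$ be the density $\sum_l\mu_{g_l,W_l}$ restricted to $\{\|(a,a')\|\le R_0,\ |c|\le R_0\}$. By (4.1) and (P1), for large $R_0$ the first two derivatives of $U_{\mu_0}$ are within $\tau/2$ of those of $U$ on all of $\mathbb R^d\times K$.

### 4.3. Removing the Signs

When $r<1$, the positive and negative curvature of the penalty cancel: $\int P''_\psi=0$. A broad positive average of shifted penalties is therefore almost flat, and adding it removes the negative weights at little cost. Near $r=1$ the average is no longer flat, but it is still almost convex.

**Lemma 4.3.** *Let $\Delta(s)=(1-|s|)_+$ and $\beta_R(t)=\int\Delta(c/R)P_\psi(t+c)\,dc$. Then $\beta_R$ is even, and*

$$
\beta_R''(t)=2\Delta(t/R)\,P'_\psi(R)+o(1)\qquad(R\to\infty),
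$$

*uniformly in $t\in\mathbb R$ and $\psi\in K$.*

*Proof.* Evenness is clear, and $\beta_R''(t)=\int\Delta((c-t)/R)P''_\psi(c)\,dc$. Replacing the weight by $\Delta(t/R)\mathbf 1_{|c|\le R}$ gives the main term. Since $\Delta$ is 1-Lipschitz and has integral one, the error is at most

$$
\frac1R\int_{-R}^R|cP''_\psi(c)|\,dc+R\sup_{|c|\ge R}|P''_\psi(c)|.
$$

Both terms tend to zero uniformly by (P2). ∎

For $R\ge2R_0$, the compactly supported density

$$
\mu=\mu_0+2(1+\|\mu_0\|_\infty)\,\mathbf 1_{\|(a,a')\|\le R_0}\,\Delta(c/R)
$$

is nonnegative and not zero. The difference $U_\mu-U_{\mu_0}$ is a fixed multiple of the integral of $\beta_R(a\cdot y+a'\cdot S(\psi))$ over a fixed ball. Apply Lemma 4.3, (P2), and the bounds $P'_\psi(R)\ge0$ and $|\beta_R'(t)|\le|t|\sup|\beta_R''|$. For large $R$, this difference has the following properties.

- Its Hessian is $\succeq-\frac\tau4I$ on all of $\mathbb R^d\times K$.
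- For $r\le1-\delta$, its Hessian has norm at most $\frac\tau4$, and its gradient has norm at most $\frac\tau4\max(1,\|y\|/\rho)$.

Hence $\Phi_0=\frac12\|y\|^2+U_\mu$ is strongly convex for $r\ge1-\delta$. For $r\le1-\delta$ it satisfies the derivative bounds in (M2), and $\|\nabla\Phi_0-y\|<\|y\|$ when $\|y\|\ge\rho$. So $\Phi_0$ matches $V$. Fix such an $R$.

Next we discretize. Let $|\mu|$ be the total mass. For each $J$, put $N=J/|\mu|$ and choose $J$ points $(a_j,a_j',c_j)$ in the support of $\mu$, so that the measures giving each point mass $1/N$ converge weakly to $\mu$. Set

$$
\Phi(y;\psi)=\frac12\|y\|^2+\frac1N\sum_{i=1}^dP_\psi(y_i)+\frac1N\sum_{j=1}^JP_\psi\big(a_j\cdot y+a_j'\cdot S(\psi)+c_j\big).
$$

By equicontinuity, $\Phi\to\Phi_0$ as $J\to\infty$. By (P1), $\nabla\Phi-y$ is bounded uniformly in $J$, so the critical points are uniformly bounded. Lemma 4.2(1) lets us fix $J$ so that $\Phi$ matches $V$ and $N\ge N_0$.

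### 4.4. Building an Operator

The function $\Phi$ is not yet a Gibbs energy, because it contains $S(\psi)$. We recover $S(\psi)$ from the shrinkage of unknowns that are observed directly. An unknown observed as $t_i$ with precision $\Lambda$ is shrunk by about $P'_\psi(t_i)/\Lambda$. Using many copies makes this reading insensitive to the rest of the problem.

Let $\Lambda$ be a large integer. The unknowns are $x=(y,v,w)$, where $w\in\mathbb R^J$ and $v=(v_{il})$ with $i\le k'$ and $l\le\Lambda^2$. Put

$$
s_i(v)=\frac1\Lambda\sum_{l=1}^{\Lambda^2}(t_i-v_{il}),\qquad e_j=w_j-a_j\cdot y-a_j'\cdot s(v)-c_j .
$$

Define $A_0$ and $b_0$ by

$$
A_0x-b_0=\big(\sqrt N\,y,\ \ \sqrt\Lambda\,(v_{il}-t_i)_{i,l},\ \ \sqrt\Lambda\,e\big).
$$

The matrix $A_0$ is square, triangular and invertible. Let $E_0$ be the reduced energy of this problem.

The linear part of $v\mapsto s(v)$ has norm one. So the change of variables $(y,v,w)\mapsto(y,v,e)$ and its inverse have derivatives bounded independently of $\Lambda$. In particular, for large $\Lambda$,

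$$
\text{the }(v,w)\text{ block of }A_0^\top A_0\text{ is }\succ2LI. \tag{4.2}
$$

Thus $E_0$ is uniformly convex in $(v,w)$, and it has a profile $\overline{E_0}(y;\psi)$.

In the variables $(y,v,e)$, stationarity in $e$ and $v$ reads

$$
\Lambda e_j=-P'_\psi(w_j),\qquad
\Lambda(t_i-v_{il})=P'_\psi(v_{il})-\frac1\Lambda\sum_ja'_{ji}P'_\psi(w_j).
$$

By (P1), $e_j$ and $v_{il}-t_i$ are $O(1/\Lambda)$, uniformly in $y$ and $\psi$. Substituting back gives $\Lambda(t_i-v_{il})=P'_\psi(t_i)+O(1/\Lambda)$. Averaging over $l$ gives $s(v)=S(\psi)+O(1/\Lambda)$. Therefore

$$
w_j=a_j\cdot y+a_j'\cdot S(\psi)+c_j+O(1/\Lambda).
$$

In the same variables, the Hessian of $E_0$ is $\operatorname{diag}(NI,\Lambda I,\Lambda I)+O(1)$ in operator norm. Its Schur complement thus differs from its $y$ block by $O(1/\Lambda)$. With $P'_\psi$ and $P''_\psi$ applied entrywise,

$$
\begin{aligned}
\nabla\overline{E_0}&=Ny+P'_\psi(y)+\sum_jP'_\psi(w_j)\,a_j,\\
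\nabla^2\overline{E_0}&=NI+\operatorname{diag}P''_\psi(y)+\sum_jP''_\psi(w_j)\,a_ja_j^\top+O(1/\Lambda).
\end{aligned}
$$

So $\overline{E_0}/N\to\Phi$ as $\Lambda\to\infty$, with uniformly bounded critical points. Fix $\Lambda$ so that (4.2) holds and $\overline{E_0}/N$ matches $V$.

### 4.5. Changing Only the Data

Let $\nu$ be the size of $A_0$, and put $x_0=A_0^{-1}b_0$ and $C_0=(A_0^\top A_0)^{-1}$. For positive definite $C$, set

$$
E_C(x;\psi)=\tfrac12(x-x_0)^\top C^{-1}(x-x_0)+\sum_{j\le\nu}P_\psi(x_j).
$$

Then $E_{C_0}=E_0$. Critical points satisfy $x=x_0-CP'_\psi(x)$, so they stay bounded as $C\to C_0$. By Lemma 4.2, there is an open neighborhood $\mathcal O$ of $C_0$ on which the $(v,w)$ block of $C^{-1}$ is $\succ2LI$ and $\overline{E_C}/N$ matches $V$.

Now let $A$ be injective with $n$ columns, and let $C\in\mathcal O$ be a principal submatrix of $(A^\top A)^{-1}$. Order the unknowns so that $C$ is the leading one. We send the other unknowns far away, where the penalty is flat. Write the full unknown as $(x,T\mathbf 1+u)$, and take

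$$b=A\,(x_0,T\mathbf 1).$$

Choose $0<\delta'<\min(\delta,\sigma_{\min}(A)^2/L)$. For $r\ge1-\delta'$, (P1) makes $E$ strongly convex, whatever $T$ is. It remains to treat $K'=K\cap\{r\le1-\delta'\}$.

Since $|P'_\psi|\le L$, every critical point satisfies

$$\|(x-x_0,u)\|\le R_1:=L\sqrt n\,\|(A^\top A)^{-1}\|.$$

Fix $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-R_1-1,R_1+1]$. Define $\widetilde E_T$ by replacing each term $P_\psi(T+u_j)$ of $E$ with

$$\chi(u_j)\big(P_\psi(T+u_j)-P_\psi(T)\big).$$

By (P2), these terms tend to zero in $C^2(\mathbb R)$ as $T\to\infty$, uniformly on $K'$. For large $T$, the critical points of $\widetilde E_T$ therefore obey the same bound. Near that ball, $E-\widetilde E_T$ depends only on $\psi$. So the two energies have the same critical points, with the same Hessians.

Let $\widetilde E_\infty$ be the energy with these terms deleted. The Schur complement of the $u$ block of $A^\top A$ is $C^{-1}$, so $\min_u\widetilde E_\infty=E_C$. For the same reason, the $(v,w,u)$ block of $A^\top A$ remains positive definite after $LI$ is subtracted from its $(v,w)$ block. Hence, for large $T$, the $\widetilde E_T$ are uniformly convex in $(v,w,u)$ with a common constant.

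Let $F$ be $1/N$ times the profile of $\widetilde E_T$. By Lemma 4.2(1) and (2), $F$ matches $V$ over $K'$ when $T$ is large. This gives (S2). It also shows that every critical point of $E$ with $r\ge1-\delta$ is stable, and Lemma 4.2(3) gives (S1). Theorem 4.1 is proved. ∎

## 5. Demonstration

We apply Theorem 3.3 to three kinds of diagram. Each conclusion holds for sufficiently rich $A$ with suitable data. In particular, it holds with high probability for a large square Gaussian operator.

### 5.1. Three Schedules

The experiment in [15] goes from $(1.5,1.5,10^{-5})$ to $(0.5,10^{-5},10^{-6})$ along three polygons, changing $r$, $\eta$ or $\vartheta$ first. They cross $r=1$ at different points, so the disjoint union of their non-convex parts is a branch diagram.

Choose any three images with $k$ pixels. Then there is a problem on which all three schedules are regular and return, on $k$ fixed unknowns, the three chosen images to any given accuracy. Any one of the three results can be made the global MAP estimate.

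### 5.2. Loops

**Corollary 5.1.** *Let $\gamma$ be an injective path ending at $\psi_*$. Let $\lambda_1,\dots,\lambda_g$ be oriented simple closed curves in $\{r<1\}$ through $\psi_*$, and suppose these $g+1$ curves are otherwise disjoint. Let $\sigma_1,\dots,\sigma_g$ be permutations of $\{1,\dots,s\}$. For sufficiently rich $A$ there are data, and distinct stable minimizers $x^1,\dots,x^s$ at $\psi_*$, such that $x[\gamma]=x^1$ and continuation around $\lambda_i$ stays stable and carries $x^j$ to $x^{\sigma_i(j)}$.*

*Proof.* Take $s$ vertices over $\psi_*$. Join $j$ to $\sigma_i(j)$ by an edge over $\lambda_i$, and attach $\gamma$ at vertex 1. This graph is a branch diagram. ∎

So returning the prior to its starting value need not return the estimate, even when no jump occurs on the way.

### 5.3. Corridors

**Corollary 5.2.** *Let $\gamma$ be a path in $K$, and let $\epsilon>0$. For sufficiently rich $A$ there are data for which $\gamma$ is regular and ends at the global minimizer, while no regular path in $K$ visits a point with $r<1-\epsilon$ at distance more than $\epsilon$ from $\gamma$.*

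*Proof.* Let $\pi$ be inclusion, and take

$$
M=\gamma([0,1])\cup(K\cap\{r=1\}),\qquad
M^+=\{\psi\in K: r\ge1-\epsilon\ \text{ or }\ \operatorname{dist}(\psi,\gamma)\le\epsilon\}.
$$

Apply Theorem 3.3 with $m_*=\gamma(1)$. ∎

Singular Hessians can thus form barriers that no perturbation of the path avoids, and the only way past them within $K$ can be an arbitrarily thin, winding tube.

## 6. Discussion

A continuous connection to the convex solution does not by itself certify an estimate. With componentwise scales, every stable minimizer has such a connection. With a common scale, any two distinct locally injective paths can be made to disagree, with either one as the winner. A consistency theorem must therefore use assumptions on the operator or the data, as Theorem 3.6 does. For square Gaussian operators of fixed entry variance, it must restrict the data.

Theorems 3.3 and 3.4 are worst-case statements about $b$. We give no bound on the dimension they require. The data in Section 4.5 depend on $A$ and are not generated by a sparse signal, so there is no conflict with [10, 18]. One can append zero columns to make the examples underdetermined and their minimizers sparse, but the operator is then no longer Gaussian.

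Two questions remain. The first is how large a problem must be to realize a given diagram. The second is which diagrams occur for a fixed blurring operator with well separated spikes. An answer to the second could explain the agreement between paths observed in [15].

## Appendix A. Proof of Proposition 3.2

Let $\mathcal O$ be an open set of $\nu\times\nu$ positive definite matrices, and fix $C_0\in\mathcal O$. For a symmetric $B\times B$ matrix $C$, let $\varrho(C)$ be the probability that the leading $\nu\times\nu$ block of $O^\top CO$ lies in $\mathcal O$, where $O$ is Haar orthogonal.

Suppose $C$ has $\nu$ eigenvalues above $\lambda_{\max}(C_0)$ and $\nu$ below $\lambda_{\min}(C_0)$. Pair large with small eigenvectors. In the plane of the $i$th pair, choose a unit vector whose Rayleigh quotient is the $i$th eigenvalue of $C_0$. After a rotation, these vectors form an orthonormal frame that compresses $C$ to $C_0$. Since $\mathcal O$ is open, $\varrho(C)>0$.

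For an index set $\mathcal I$ of size $B$, the corresponding block of $(A^\top A)^{-1}$ is $(A_{\mathcal I}^\top\Pi A_{\mathcal I})^{-1}$. Here $\Pi$ projects onto the orthogonal complement of the other columns. It has rank $B$ and is independent of $A_{\mathcal I}$. So the block is distributed as $\sigma^{-2}(Z^\top Z)^{-1}$, with $Z$ a standard Gaussian $B\times B$ matrix.

There are absolute constants $c_1,c_2,c_3>0$ such that the $l$th smallest singular value of $Z$ lies in $[c_1l/\sqrt B,\ c_2l/\sqrt B]$ with probability at least $1-e^{-c_3l}$; see [17] and [19, Corollary 1.11]. Taking $l=\lceil B^{1/4}\rceil$ and $l=\lfloor B/2\rfloor$ shows that the block has $\varrho>0$ with probability tending to one as $B\to\infty$.

Given $\epsilon>0$, fix $B$ and $\varrho_0>0$ so that a block has $\varrho<\varrho_0$ with probability at most $\epsilon$. Take $\lfloor n/B\rfloor$ disjoint blocks. By Markov's inequality, with probability at least $1-2\epsilon$, at least half have $\varrho\ge\varrho_0$. Multiplying each block of columns on the right by an independent Haar matrix preserves the law of $A$. Hence the probability that no principal submatrix lies in $\mathcal O$ is at most

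$$2\epsilon+(1-\varrho_0)^{\lfloor n/B\rfloor/2}.$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎

## Appendix B. Proof of Theorem 3.3

If (d) is not required, take $M^+=M$ and treat its boundary as empty below. Extend $f$ continuously to $M^+$.

**Separating the branches.** By local injectivity, the fibers of $\pi$ are finite, and the set of pairs $m\ne m'$ with $\pi(m)=\pi(m')$ is compact. No such pair lies over $r=1$. Choose $0<\delta\le\epsilon/3$ so that all such pairs, all boundary points, and $m_*$ have $r\le1-3\delta$.

Let $\varphi_1,\dots,\varphi_\ell$ be a partition of unity on $M^+$, subordinate to open sets on which $\pi$ is injective. Let $\zeta$ be continuous, with $\zeta(r)=1$ for $r\le1-3\delta$ and $\zeta(r)=0$ for $r\ge1-2\delta$. Put $d=k+\ell+1$ and

$$
Y(m)=\zeta(r(m))\,\big(f(m),\ 10\ell\varphi_1(m),\dots,10\ell\varphi_\ell(m),\ 0\big)\in\mathbb R^d .
$$

If $m\ne m'$ share a fiber, then some $\varphi_i(m)\ge1/\ell$ while $\varphi_i(m')=0$. So $\|Y(m)-Y(m')\|\ge10$. Let $B_m$ be the closed ball of radius 2 about $Y(m)$. Set

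$$\rho=5+\max\|Y\|,\qquad \tau=\min\big(\epsilon/2,\ 1/(10\rho)\big).$$

Then $2\tau\le0.04$.

**Building the target.** Choose a continuous $\omega:M^+\to[0,1]$ that vanishes on $M\cup\{r\ge1-2\delta\}$ and equals one on the boundary. Write $z$ for the last coordinate of $y$, and define

$$
Q_m(y)=\tfrac12\|y-Y(m)\|^2+\omega(m)\big(30-z-z^3/3\big).
$$

Note that $Q_m\ge0$ when $|z|\le4$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on the ball of radius 3, and supported in the ball of radius 4. For $\psi_0\in K$, put

$$
V_{\psi_0}(y)=\tfrac12\|y\|^2+\sum_{m\in\pi^{-1}(\psi_0)}\chi(y-Y(m))\Big(Q_m(y)-\mathbf 1_{m=m_*}-\tfrac12\|y\|^2\Big).
$$

The summands have disjoint supports, and they vanish if $\psi_0$ has $r\ge1-2\delta$.

By compactness, if $\pi(m)$ is near $\psi_0$, then $m$ is near $\pi^{-1}(\psi_0)$. So $\psi_0$ has a neighborhood of diameter less than $\delta$ with the following property. For every $m$ lying over it, the first two derivatives of $V_{\psi_0}$ are within $\tau$ of those of $Q_m$ on $B_m$. We may assume that $\pi(m_*)$ belongs only to its own neighborhood.

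Take a finite subcover and a partition of unity $\chi_\alpha$, and set $V=\sum_\alpha\chi_\alpha(\psi)V_{\psi_\alpha}$. This is a target. The derivative bounds are preserved by averaging, and $V(\cdot\,;\pi(m_*))=V_{\pi(m_*)}$.

Apply Theorem 4.1 with $N_0=2/\epsilon$. Whenever $r(m)\le1-\delta$, the function $F=F(\cdot\,;\pi(m))$ satisfies

$$
\|\nabla F-\nabla Q_m\|\le2\tau,\qquad\|\nabla^2F-\nabla^2Q_m\|\le2\tau\qquad\text{on }B_m. \tag{B.1}
$$

**Parts (a) and (b).** If $\omega(m)=0$, then (B.1) shows that $F$ is strongly convex on $B_m$, with gradient pointing outward on the boundary. So $F$ has exactly one critical point in $B_m$. It is stable and within $2\tau$ of $Y(m)$.

For $m\in M$ with $r(m)\le1-\delta$, let $X(m)$ be the corresponding critical point of $E$. For $r(m)\ge1-\delta$, let $X(m)$ be the unique critical point. The definitions agree at $r=1-\delta$. On each of these two closed sets, $X$ is bounded and has a closed graph, so $X$ is continuous. Distinct points of one fiber have disjoint balls. Hence $(X,\pi)$ is injective, and so is an embedding of the compact space $M$. The first $k$ coordinates of $y$ give (b).

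**Part (c).** Work at $\pi(m_*)$. Outside $B_{m_*}$, each value of $V$ is a convex combination of nonnegative numbers. At the critical point in $B_{m_*}$ we have $V\le-1+2\tau^2$. On $\{\|y\|\le\rho\}$, the function $F-V$ varies by at most $2\rho\tau\le1/5$. So $F$ is larger by at least $1/2$ at every other critical point. By (S2), $E$ is larger there by at least $N/2\ge1/\epsilon$. Since $E$ is coercive, (c) follows.

**Part (d).** Let $m\in M^+$ have $r(m)\le1-\delta$, and let $y\in B_m$ be a stable critical point of $F$. By (B.1), its first $d-1$ coordinates are within $2\tau$ of those of $Y(m)$, and

$$
|z-\omega(m)(1+z^2)|\le2\tau,\qquad 2\omega(m)z\le1+2\tau .
$$

The first inequality excludes $\omega(m)=1$ and gives $z\ge-2\tau$. If $3/2\le z\le2$, the two together give

$$z\le2\tau+(1+2\tau)\frac{1+z^2}{2z}\le1.34,$$

a contradiction. Thus $m$ is an interior point of $M^+$, and $y$ is in the interior of $B_m$.

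Let $\mathcal S_K$ be the part of $\mathcal S(A,b)$ over $K$. Let $\mathcal S'$ consist of those $(x,\psi)\in\mathcal S_K$ for which some $m\in\pi^{-1}(\psi)$ has either $r(m)\ge1-\delta$ or $y\in B_m$. Such an $m$ is unique. Since $M^+$ is compact and the conditions are closed, $\mathcal S'$ is closed in $\mathcal S_K$, and $m$ depends continuously on $(x,\psi)\in\mathcal S'$.

The set $\mathcal S'$ is also open in $\mathcal S_K$. Indeed, $m$ is always interior, so every nearby $\psi'\in K$ equals $\pi(m')$ for some $m'$ near $m$. If $r(m)>1-\delta$, the same holds for $m'$. If $r(m)\le1-\delta$, then $y$ is interior to $B_m$; when $r(m)=1-\delta$ this uses (S1) and $\omega(m)=0$. Nearby stable points then have their subvector in $B_{m'}$.

A curve in $\mathcal S_K$ that starts at $(X(m),\pi(m))$ therefore stays in $\mathcal S'$. Its image in $M^+$ is the required lift. ∎

## Appendix C. Proof of Theorem 3.4

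Uniqueness of lifts shows that (i) implies (ii). Suppose that (i) fails, and let

$$Z=\{(s,t)\in[0,1]^2:\gamma_1(s)=\gamma_2(t)\}.$$

We construct a compact set $G\subset Z$ that is open in $Z$, is the graph of an injective map, omits $(1,1)$, and contains $(0,0)$ if $Z$ does. If $(0,0)\notin Z$, take $G=\emptyset$.

Otherwise, consider increasing homeomorphisms $[0,s]\to[0,t]$ whose graphs lie in $Z$, allowing $s=t=0$. Any two agree on their common domain. Indeed, the set where they agree is nonempty and closed, and it is open by local injectivity of $\gamma_2$. Taking the closure of their union gives a maximal one, with graph $\Gamma$ ending at some $(s_*,t_*)\ne(1,1)$. By local injectivity, any point of $Z$ near $\Gamma$ with $s\le s_*$ or $t\le t_*$ lies on $\Gamma$.

For small $h>0$, the square $[s_*,s_*+h]\times[t_*,t_*+h]$ omits $(1,1)$. Its intersection with $Z$ is the graph of a continuous injective function $\phi$ on a compact set $D\ni s_*$, with $\phi(s_*)=t_*$. The set $D$ contains no interval $[s_*,s']$ with $s'>s_*$, since $\phi$ would be increasing there and would extend $\Gamma$.

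Choose $s'\in(s_*,s_*+h)\setminus D$ so close to $s_*$ that $\phi<t_*+h$ on $D\cap[s_*,s']$. Let $G$ be the union of $\Gamma$ and the graph of $\phi$ over $D\cap[s_*,s']$. It is compact and is the graph of an injective map. It is open in $Z$ because

$$G=\Gamma\cup\big(Z\cap((s_*,s')\times(t_*,t_*+h))\big).$$

Now take two copies of $[0,1]$, and identify $s$ in the first with $t$ in the second whenever $(s,t)\in G$. This is a closed equivalence relation, so the quotient $M$ is compact and metrizable. The two paths induce a continuous map $\pi$ on $M$, which is injective over $r=1$.

The map $\pi$ is locally injective. If not, there are pairs of distinct points with equal images, both converging to one point of $M$. Pass to convergent representatives. If these lie in the same copy of $[0,1]$, they contradict local injectivity of that path. If they lie in different copies, they form a sequence in $Z\setminus G$ converging to a point of $G$. This contradicts openness.

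So $M$ is a branch diagram, and the two paths end at distinct points $m_1,m_2$ of $M$. Decrease $\epsilon$ so that $r(m_1)\le1-\epsilon$. Choose a continuous $f$ with $f(m_i)=f_i$, and apply Theorem 3.3 with $m_*=m_1$. This proves the final assertions, and shows that (ii) fails. ∎

## Appendix D. Proof of Theorem 3.6

**Uniqueness.** By Lemma 4.2(3), it suffices to show that every critical point is stable. At such a point, put

$$B=AD_\theta^{1/2},\qquad z=D_\theta^{-1/2}x,\qquad \Gamma=(I+BB^\top)^{-1}.$$

Stationarity gives $z=B^\top\Gamma b$. By (3.1),

$$
D_\theta^{1/2}\,\nabla^2E\,D_\theta^{1/2}=I+B^\top B-D_z\Omega^{-1}D_z,\qquad\Omega=r\eta I+\tfrac{1+r}2D_z^2 .
$$

By Schur complements, this is positive definite exactly when

$$
\Omega-D_z(I+B^\top B)^{-1}D_z=r\eta I-\tfrac{1-r}2D_z^2+D_zB^\top\Gamma BD_z \tag{D.1}
$$

is positive definite. That is clear if $z=0$, so assume $z\ne0$.

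Let $\lambda=b^\top\Gamma b$ and $s=\|z\|^2/\lambda$. Since $\|z\|^2=\lambda-\|\Gamma b\|^2\le\lambda-\lambda^2/\|b\|^2$, we have

$$\|z\|^2\le s(1-s)\|b\|^2 .$$

Fix a unit vector $h$, and set $p_j=z_j^2/\|z\|^2$ and $\alpha=\sum_jp_jh_j$. The Cauchy–Schwarz inequality for the form $\Gamma$ gives

$$
h^\top D_zB^\top\Gamma BD_zh\ge(z^\top D_zh)^2/\lambda=s\|z\|^2\alpha^2 .
$$

We also have $\sum_jp_jh_j^2\le(1+\alpha^2)/2$. For $n=1$ this is an equality. For $n\ge2$, let $h_+$ and $h_-$ be the largest and smallest entries of $h$, so that $h_+^2+h_-^2\le1$. Then

$$
\sum_jp_jh_j^2\le(h_++h_-)\alpha-h_+h_-\le\tfrac12\big(\alpha^2+h_+^2+h_-^2\big).
$$

The quadratic form of (D.1) at $h$ is therefore at least

$$
r\eta-\|z\|^2\Big(\tfrac{1-r}4(1+\alpha^2)-s\alpha^2\Big).
$$

The subtracted term is affine in $\alpha^2\in[0,1]$. At $\alpha^2=0$ it is at most $(1-r)\|b\|^2/16$. At $\alpha^2=1$ it is at most

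$$\|b\|^2\,s\big(\tfrac{1-r}2-s\big)_+\le(1-r)^2\|b\|^2/16 .$$

Both bounds are less than $r\eta$, so the point is stable.

**Sharpness.** Choose $b\in\mathbb R^2$ with $16r\eta<(1-r)\|b\|^2<\min(c,32)\,r\eta$, and use a common scale $\vartheta$. Put

$$q=\|b\|^2/16,\qquad\theta=\vartheta\big((\eta+q)/r\big)^{1/r},$$

and let both columns of $A$ equal $b/(\|b\|\sqrt{2\theta})$. The point $x_1=x_2=\sqrt{2q\theta}$ has $Ax=b/2$ and is critical. Since $(1-r)q>r\eta$, its Hessian is negative in the direction $(1,-1)$.

On the diagonal $x_1=x_2$, the function $E/2$ is the reduced energy of a scalar problem with data $b/\sqrt2$. By the first part, it has no other critical point. So no global minimizer of $E$ lies on the diagonal, and by symmetry there is one on each side.

On the boundary of a large half-disk on either side, $E$ exceeds its minimum. Each half-disk therefore keeps an interior minimizer under small perturbations. Perturb $A$ to be invertible. By Sard's theorem, we may then perturb $b$ so that $A^\top b$ is a regular value of $x\mapsto A^\top Ax+P'_\psi(x)$. Both minimizers are now stable. ∎
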